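# THE EXACT RANGE OF CONVERGENCE OF THE LONGSTAFF-SCHWARTZ ALGORITHM WITH POLYNOMIAL REGRESSION

Claude

*Autonomous unpublished manuscript*

Abstract. We study the Longstaff-Schwartz algorithm with $n$ paths and polynomials of degree $k\to\infty$ in the asset price. For a Bermudan call on a dividend paying stock in the Black-Scholes model, the value of the computed exercise rule converges to the option price if and only if $\exp\big(s\sqrt{(\log n)/2}\big)\ll k\ll n$. Here $s^2$ is the variance of the log price at the last regression date. In particular the customary passage to the limit, first in $n$ and then in $k$, gives a wrong price. We also identify the limit at the lower threshold, determine the threshold for heavier tails, and treat basket options. The proofs combine empirical processes with entire functions of exponential type.

## 1. Introduction

### 1.1. Paths and Basis Functions

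The algorithm of Longstaff and Schwartz [16] values an option with early exercise by regressing simulated cash flows on functions of the state. Polynomials in the asset prices are a standard choice. One then has to know how their degree $k$ may depend on the number of paths $n$.

Clément, Lamberton and Protter [3] proved convergence for a complete basis when first $n$ and then $k$ tends to infinity. Egloff and Min-Oo [6] brought in empirical processes, used weighted polynomial approximation to handle unbounded states, and asked how the sieve should grow with the sample. Egloff [5] and Zanger [21, 22] bounded the error by a sample term plus an $L_2$ approximation term.

Stentoft [20] obtained convergence for $k^3/n\to0$ after discarding the paths outside a fixed interval. Without truncation, Glasserman and Yu [9] found that $k$ can only be of order $\sqrt{\log n}$ for geometric Brownian motion, and Gerhold [8] extended their analysis to Lévy models. These last two results concern the mean square error of the coefficients in a variant which uses the exact Gram matrix.

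To reach the true price on an unbounded state space, these results need the basis to approximate the continuation values in $L_2$. Polynomials in the log price do so, which is the setting of [6, example 4.7]. Polynomials in the price are not dense for the lognormal law [12, 7], and in models with power tails they are not all square integrable.

### 1.2. Approach and Contributions

We analyze the algorithm with one set of paths, ordinary least squares and no truncation. The main result is Theorem 6.4. For a Bermudan call on a dividend paying Black-Scholes stock, and degrees $k_n\to\infty$, the computed rule is asymptotically optimal **if and only if**

$$
k_n\,e^{-s\sqrt{(\log n)/2}}\to\infty\qquad\text{and}\qquad k_n/n\to0. \tag{1.1}
$$

If the first expression stays bounded, the option is underpriced by a fixed amount. This covers the whole range $k_n=O(\sqrt{\log n})$ suggested by [9]. To our knowledge, neither a necessary and sufficient condition nor a compulsory rate of growth for the degree was known.

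The mechanism is that a least squares polynomial only has to be small at the sample points. If the degree is large compared with the range of the sample, polynomials approximate on the sample even when they fail to do so in $L_2$. This gives Theorem 4.2, a convergence theorem for arbitrary nonnegative Markov processes. If the degree is too small, the fitted polynomials form a normal family and converge to entire functions. Theorem 5.4 locates the transition for a general class of tails, and Theorem 5.7 identifies the limit at the transition.

A wrong regression function could still produce the right exercise region. Excluding this is the main task of Section 6. Section 7 treats baskets, with matching thresholds for independent assets. Sections 2 and 3 contain the preliminaries.

The empirical process argument follows [6] and the truncation method of [10]. Placing zeros at sparse nodes is familiar from discrete extremal polynomials [19], and the high order zero in Lemma 5.2 comes from incomplete polynomials [17]. The link between non-density and entire functions is classical [15].

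### 1.3. Remark on Notation

As in [6], $P$ is expectation over a fresh path, $P_n$ is the empirical measure, and $\mathbb P$ is the law of the sample. We write $|x|=\sum_i|x_i|$ and $x^j=\prod_ix_i^{j_i}$. For a scalar $z$, $az^m$ is the vector $(a_iz^{m_i})_i$. Constants $C$ may change from line to line.

## 2. The Algorithm

### 2.1. Optimal Stopping

Let $X_0,\dots,X_T$, $T\ge2$, be a Markov process in $[0,\infty)^d$. The option can be exercised at $t=1,\dots,T$ for the discounted payoff $f_t(X_t)\ge0$. We assume $F=\max_tf_t(X_t)\in L_2$. Put $v_T=f_T$ and

$$
q_t(X_t)=P\big(v_{t+1}(X_{t+1})\mid X_t\big),\qquad v_t=\max(f_t,q_t).
$$

The price is $v=Pv_1(X_1)$. Let $D_t=\{f_t>0\}$, and let $\nu_t$ be the law of $X_t$ restricted to $D_t$.

### 2.2. The Algorithm of Longstaff and Schwartz

Given $h=(h_1,\dots,h_{T-1})$, stop at the first date $t'\ge t$ with $X_{t'}\in D_{t'}$ and $h_{t'}(X_{t'})\le f_{t'}(X_{t'})$, and at $T$ if there is none. Call the resulting cash flow $y_{h,t}$.

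Let $\mathcal P_k$ be the polynomials of total degree at most $k$. From $n$ independent paths the algorithm computes, backward in $t$,

$$
\hat q_{n,t}=\underset{p\in\mathcal P_{k_n}}{\arg\min}\;P_n\,1_{D_t}(X_t)\big(p(X_t)-y_{\hat q_n,t+1}\big)^2. \tag{2.1}
$$

Among several minimizers we take one of least degree. The choice of a basis of $\mathcal P_k$ plays no role. The two outputs are

$$
\hat v_n=P_n\,y_{\hat q_n,1},\qquad \underline v_n=P\,y_{\hat q_n,1}\le v,
$$

the in-sample price and the value of the computed rule. When $t$ is understood, $\|\cdot\|$ and $\|\cdot\|_n$ are the $L_2$ norms for $P$ and $P_n$ restricted to $\{X_t\in D_t\}$.

## 3. Review of Relevant Results

### 3.1. Empirical Processes

Let $\mathcal G$ be a class of functions bounded by $M$, whose $L_1$ covering numbers are at most $N(\varepsilon)$ for every probability measure. Pollard's inequality [18], [10, theorem 9.1] states that

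$$
\mathbb P\big(\sup\nolimits_{\mathcal G}|P_ng-Pg|>\varepsilon\big)\le8N(\varepsilon/8)\,e^{-n\varepsilon^2/(512M^2)}. \tag{3.1}
$$

For pseudo-dimension $V$ and $\varepsilon\le M$ one may take $N(\varepsilon)=e(V+1)(4eM/\varepsilon)^V$, see [11]. Let $\mathcal T_M$ denote clipping to $[-M,M]$.

**Lemma 3.1.** *Let $k_n^d/n\to0$, and fix $M$ and a bounded function $g$. Then $P_nl-Pl\to0$ in probability, uniformly over $p,h_1,\dots,h_{T-1}\in\mathcal P_{k_n}$, for each of*

$$
l=y_{h,t},\qquad l=1_{D_t}(\mathcal T_Mp-y_{h,t+1})^2,\qquad l=1_{D_t}(g-y_{h,t+1})^2 .
$$

*In particular $\hat v_n-\underline v_n\to0$ in probability.*

*Proof.* These functions are dominated by $C(1+F^2)$, so it suffices to treat them on $\{F\le M'\}$ for fixed $M'$. There they are Lipschitz in $\mathcal T_Mp$ and in the cash flow, and

$$
|y_{h,t}-y_{h',t}|\le M'\sum\nolimits_i\big|1_{\{h_i\le f_i\}}-1_{\{h'_i\le f_i\}}\big|(X_i).
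$$

The classes $\{\mathcal T_Mp\}$ and $\{1_{\{h_i\le f_i\}}\}$ have pseudo-dimension at most $\dim\mathcal P_{k_n}=o(n)$, see [6, proposition 5.5]. Hence $\log N(\varepsilon)=o(n)$ and (3.1) applies. □

We also use Chernoff's bound: a binomial variable of mean $\lambda$ is less than $\lambda/2$ with probability at most $e^{-\lambda/8}$.

Let $\mu_n$ be the empirical measure of a law $\mu$ on $\mathbb R^d$. By (3.1) and Vapnik's relative deviation inequality [1], with probability tending to one all boxes $Q$ satisfy

$$
|\mu_n(Q)-\mu(Q)|\le n^{-1/3},\qquad \mu_n(Q)\ge\tfrac12\mu(Q)\ \text{ if }\ n\mu(Q)\ge(\log n)^2. \tag{3.2}
$$

### 3.2. Entire Functions

If $G$ is entire of exponential type at most $c$ and $|G|\le M$ on $\mathbb R$, then [2]

$$
|G^{(j)}|\le c^jM\ \text{ on }\mathbb R,\qquad |G(z)|\le Me^{c|z|}\ \text{ on }\mathbb C. \tag{3.3}
$$

Let $\mathcal E_c$ be the tempered distributions with spectrum in $[-c,c]$. By the Paley-Wiener-Schwartz theorem [13], these are the entire functions of type at most $c$ with polynomial growth on $\mathbb R$. The space $\mathcal E_0$ consists of the polynomials. Write $\operatorname{sinc}u=(\sin u)/u$.

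**Lemma 3.2** (Ingham [14])**.** *Let $W\ge1$ be nondecreasing with $\int_1^\infty u^{-2}\log W(u)\,du<\infty$. For every $\delta>0$ there is an even real entire function $\Phi_\delta$ of type at most $\delta$ with $\Phi_\delta(0)=1$ and*

$$
|\Phi_\delta(u)|\le\min\big(1,\;C_\delta\,e^{-\sqrt u}/W(u)\big),\qquad u\ge0 .
$$

*Proof.* Let $u_j=\inf\{u:\log W(u)+\sqrt u\ge j\}$. The integral condition gives $\sum_{j\ge J}e/u_j\le\delta$ for large $J$. Take $\Phi_\delta(u)=\prod_{j\ge J}\operatorname{sinc}(eu/u_j)$. Every factor with $j\le\log W(u)+\sqrt u$ has modulus at most $1/e$. □

By (3.3), $\Phi_\delta\to1$ pointwise on $\mathbb R$ as $\delta\to0$.

## 4. Approximation on the Sample

For $b\in[0,\infty)^d$ let $g_b(x)=\prod_i\cos(b_i\sqrt{x_i})$. These functions span a dense subspace of $L_2(\nu)$ for every finite measure $\nu$ on $[0,\infty)^d$. Indeed, if $\xi$ is orthogonal to all of them, the symmetrized image of $\xi\nu$ under $x\mapsto(\pm\sqrt{x_i})_i$ has Fourier transform zero.

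**Lemma 4.1.** *Let finitely many points of $[0,\infty)^d$ be given, $N$ of them outside $[0,\rho^2]^d$. There is a polynomial $p$ of degree at most $N+|b|\rho/2$ which is bounded by $1$ at all the points and satisfies, for $M\le\rho^2$,*

$$
|p-g_b|\le NM/\rho^2+C(b,M)/\rho\quad\text{on }[0,M]^d .
$$

*Proof.* For each outside point $z$ choose a coordinate $i(z)$ with $z_{i(z)}>\rho^2$. Put

$$
p(x)=\prod_z\Big(1-\frac{x_{i(z)}}{z_{i(z)}}\Big)\prod_{i=1}^d\cos\Big(2\lfloor b_i\rho/2\rfloor\arcsin\frac{\sqrt{x_i}}{\rho}\Big).
$$

The $i$-th cosine is a Chebyshev polynomial in $x_i$ of degree $\lfloor b_i\rho/2\rfloor$. All factors are bounded by $1$ on the cube, and $p$ vanishes at the outside points. On $[0,M]^d$ the first product is at least $1-NM/\rho^2$, and the argument of the $i$-th cosine is $b_i\sqrt{x_i}+O(1/\rho)$. □

**Theorem 4.2.** *Let $k_n\to\infty$ and $k_n^d/n\to0$. Assume that for all $1\le t<T$ and $\varepsilon>0$,*

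$$
n\,\nu_t\big(|x|>\varepsilon k_n^2\big)=o(k_n). \tag{4.1}
$$

*Then, in probability, $\hat q_{n,t}\to q_t$ in $\nu_t$-measure, $\underline v_n\to v$ and $\hat v_n\to v$.*

*Proof.* We show by backward induction that $Py_{\hat q_n,t}\to Pv_t(X_t)$ in probability. This is trivial for $t=T$. Assume it for $t+1$, and write $y=y_{\hat q_n,t+1}$ and $\bar y=P(y\mid X_t)$. Then $0\le\bar y\le q_t$ and $P(q_t-\bar y)\to0$. Since $q_t\in L_2$, also $\|q_t-\bar y\|\to0$.

Fix $\varepsilon>0$. Choose $M$ with $\|(F-M)^+\|\le\varepsilon$ and a finite combination $g$ of the $g_b$ with $\|g-q_t\|\le\varepsilon$. Apply Lemma 4.1 to each term of $g$, using the sample points in $D_t$ and $\rho=k_n/(1+|b|)$. By (4.1), $N=o_{\mathbb P}(k_n)$. We obtain random $p_n\in\mathcal P_{k_n}$ with $\|p_n-g\|_n=o_{\mathbb P}(1)$.

Since $|\mathcal T_Mp-y|\le|p-y|+(F-M)^+$, minimality in (2.1) gives

$$
\|\mathcal T_M\hat q_{n,t}-y\|_n\le\|g-y\|_n+\varepsilon+o_{\mathbb P}(1).
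$$

By Lemma 3.1, $\|\mathcal T_M\hat q_{n,t}-y\|\le\|\bar y-y\|+2\varepsilon+o_{\mathbb P}(1)$. Pythagoras' theorem turns this into

$$
\|\mathcal T_M\hat q_{n,t}-\bar y\|^2\le4\varepsilon\|F\|+4\varepsilon^2+o_{\mathbb P}(1).
$$

As $\varepsilon$ can be arbitrarily small and $M$ arbitrarily large, $\hat q_{n,t}\to q_t$ in measure.

A wrong decision at date $t$ requires $X_t\in D_t$ and $|f_t-q_t|\le|\hat q_{n,t}-q_t|$. Hence

$$
0\le Pv_t(X_t)-Py_{\hat q_n,t}\le P(q_t-\bar y)+\int|f_t-q_t|\,1_{\{|f_t-q_t|\le|\hat q_{n,t}-q_t|\}}\,d\nu_t ,
$$

and the right hand side tends to zero. This completes the induction. The claim for $\hat v_n$ follows from Lemma 3.1. □

*Example* 4.3. If $P|X_t|^a<\infty$ for all $t$, then (4.1) holds for $k_n\ge n^{1/(2a+1)}$. Thus $k_n=\lceil n^{1/3}\rceil$ works in every model with an integrable state of dimension one or two. For a put, $D_t$ is bounded and (4.1) is automatic. The lower threshold is therefore invisible in this common test case.

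## 5. Compactness of the Sample Minimizers

Let $d=1$ and consider the regression at date $T-1$. We drop the date from the notation and put $Y=f_T(X_T)$. Note that $\|\hat q_n\|_n\le\|Y\|_n$.

**Hypothesis 5.1.** *On some interval $[u_0,\infty)$, $u_0>0$, the image of $\nu$ under $x\mapsto\sqrt x$ has a density between $\omega$ and $C\omega$. The function $\omega$ is continuous and positive, $u^2\omega(u)$ is nonincreasing, and*

$$
\int_{u_0}^\infty u^{-2}\log\big(1/\omega(u)\big)\,du<\infty .
$$

The last requirement is Krein's classical condition for non-density of polynomials. For large $n$ define the *critical degree* $R_n$ by

$$
n\,\omega(R_n)=1. \tag{5.1}
$$

### 5.1. A Normal Family

Fix $W$ as in Lemma 3.2, numbers $0<2\delta<c$ and an integer $L_0\ge1$. For $\rho>0$ put

$$
\ell=\frac1{30c},\qquad\kappa=\frac\delta{5c},\qquad U=\frac{\pi\rho}2,\qquad\psi(u)=\rho\sin\frac u\rho .
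$$

The *cells* are the intervals $I_j=[j\ell,(j+1)\ell)$, $j\ge0$. The $j$-th *window* consists of $I_{j+1},\dots,I_{j+4L_j}$, where $L_j=L_0+\lceil j^{1/3}\rceil$.

A real polynomial $p$ is *tame at scale* $\rho$ if, in every window contained in $[0,(1-\kappa/2)U]$, at least half of the cells contain a point $u$ with $|p(\psi(u)^2)|\le W(u)$.

**Lemma 5.2** (Compactness Lemma)**.** *Let $p_n$ be tame at scale $\rho_n\to\infty$, with $\deg p_n\le(c-2\delta)\rho_n/2$. Then $(p_n)$ is locally bounded in $\mathbb C$. For every locally uniform subsequential limit $h$, the function $h(u^2)\Phi_\delta(u)$ is bounded on $\mathbb R$ and of type at most $c$.*

*Proof.* Drop the index $n$, let $J=\lfloor\delta\rho\rfloor$, and put

$$
G(u)=p\big(\psi(u)^2\big)\cos^J(u/\rho)\,\Phi_\delta(u).
$$

This function has type at most $c$ and tends to zero on $\mathbb R$. We may assume $M=\max_{\mathbb R}|G|>0$. Let the maximum be attained at $u^*=2Ul\pm u'$, with $l\in\mathbb Z$ and $u'\in[0,U]$.

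The function $G$ vanishes to order $J$ at $2Ul\pm U$. Taylor's formula and (3.3) give $M\le M\,(c(U-u'))^J/J!$. Hence $U-u'\ge J/(ec)\ge\kappa U$ for large $\rho$.

Let $u'\in I_j$ and $L=L_j$. The $j$-th window has length $O(\rho^{1/3})$, so it lies in $[0,(1-\kappa/2)U]$. Take every second one of the $2L$ points supplied by tameness. This gives $u_1<\dots<u_L$, spaced at least $\ell$ apart and within $5L\ell$ of $u'$. The points $z_i=2Ul\pm u_i$ satisfy $\psi(z_i)^2=\psi(u_i)^2$ and $|z_i|\ge u_i$. Therefore $|G(z_i)|\le C_\delta e^{-\sqrt{j\ell}}$.

Interpolate $G$ at the $z_i$ and evaluate at $u^*$. The absolute values of the Lagrange polynomials sum to at most

$$
\sum_{i=1}^L\frac{(5L)^{L-1}}{(i-1)!\,(L-i)!}\le(10e)^L .
$$

By (3.3) the remainder is at most $M(5L\ell c)^L/L!\le M(e/6)^L\le M/2$. Thus

$$
M\le2C_\delta\sup_{j\ge0}\,(10e)^{L_j}e^{-\sqrt{j\ell}}<\infty ,
$$

uniformly for large $n$.

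By (3.3) the functions $G$ are locally bounded in $\mathbb C$. Also $\cos^J(z/\rho)\to1$ locally uniformly. So $p_n(\psi^2)$ is bounded on each circle free of zeros of $\Phi_\delta$, and hence inside it. Both $\psi$ and its inverse $\rho\arcsin(\cdot/\rho)$ tend locally uniformly to the identity. The assertions follow. □

From now on, until the end of Section 6, $W(u)=1+\omega(u_0+2u)^{-1/2}$.

**Lemma 5.3.** *Impose Hypothesis 5.1. Let $\rho_n\to\infty$ and $n\omega(\rho_n)\ge10^4c^2/\delta$. There are $L_0$ and $\varepsilon>0$ such that, with probability tending to one, every polynomial with $\|p\|_n\le\varepsilon$ is tame at scale $\rho_n$.*

*Proof.* On $[0,(1-\kappa/2)U]$ we have $\psi'\ge\kappa/2$ and $2u/\pi\le\psi(u)\le\min(u,\rho_n)$. Take $L_0\ge\pi u_0/(2\ell)$. A cell in this range with $j\ge L_0$ has mass

$$
\pi_j=\nu\big(\sqrt x\in\psi(I_j)\big)\ge\tfrac12\kappa\ell\;\omega\big(\min((j+1)\ell,\rho_n)\big)\ge32/n .
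$$

Call such a cell *full* if it receives at least $n\pi_j/2$ sample points. Let $\varepsilon^2=\kappa\ell/4$. In a full cell, some sample point $\psi(u)^2$ satisfies $p(\psi(u)^2)^2\le2\varepsilon^2/\pi_j\le W(u)^2$.

Suppose fewer than half of the cells in the $j$-th window are full. Then some $L_j$ of its cells have index at least $L_0$ and are not full. Their union receives less than half of its expected count, which is at least $32L_j$. By Chernoff's bound and a union bound over subsets, this has probability at most $2^{4L_j}e^{-4L_j}\le e^{-L_j}$.

This bound is summable in $j$, and for fixed $j$ the probability tends to zero. Dominated convergence completes the proof. □

### 5.2. The Critical Degree

We shall use countably many statements, each true with probability tending to one. They are laws of large numbers, (3.2), Lemma 5.3 with rational $c$, $\delta$ and $\rho_n/R_n$, and bounds for the number of points beyond rational multiples of $R_n^2$. None involves the degree.

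By a diagonal argument there are events $E_n$ with $\mathbb P(E_n)\to1$ such that each statement holds on $E_n$ for all large $n$. A *typical sequence* is a choice of one sample in $E_n$ for infinitely many $n$. Along such a sequence we can argue deterministically.

**Theorem 5.4.** *Impose Hypothesis 5.1 and let $k_n/n\to0$. Assume that $q$ does not agree $\nu$-almost everywhere with an entire function. Then $\hat q_n\to q$ in $\nu$-measure, in probability, if and only if $k_n/R_n\to\infty$.*

*Proof.* For $\rho\ge R_n$, monotonicity of $u^2\omega(u)$ gives

$$
n\,\nu(x>\rho^2)\le Cn\rho\,\omega(\rho)\le CR_n^2/\rho. \tag{5.2}
$$

So $k_n/R_n\to\infty$ implies (4.1) at date $T-1$, and the first induction step of Theorem 4.2 applies.

Conversely, let $k_n\le MR_n$ along a subsequence, with $M$ an integer. Take $\rho_n=\lambda R_n$, $c=4M/\lambda$ and $\delta=c/4$. Then $k_n\le(c-2\delta)\rho_n/2$, and $n\omega(\rho_n)\ge\lambda^{-2}\ge10^4c^2/\delta$ for small rational $\lambda$.

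Along typical sequences, Lemmas 5.3 and 5.2 apply to a fixed multiple of $\hat q_n$. By Montel's theorem a further subsequence converges locally uniformly to an entire function. If $\hat q_n$ were consistent, we could choose the typical sequence so that this function equals $q$ almost everywhere. □

For a density of order $x^{-a-1}$ with $a\ge1/2$, one finds $R_n\asymp n^{1/(2a+1)}$. The exponent in Example 4.3 is therefore optimal for the convergence of $\hat q_n$.

### 5.3. The Limit at the Critical Degree

In addition to Hypothesis 5.1, assume that

$$
\omega(\lambda u)/\omega(u)\to0\quad(u\to\infty)\qquad\text{for every }\lambda>1. \tag{5.3}
$$

Then $\nu$ has all moments. Let $\mathcal H_c$ be the closed span of $\{g_b:0\le b\le c\}$ in $L_2(\nu)$.

**Proposition 5.5.** *Along a typical sequence with $k_n\to\infty$ and $2k_n/R_n\to c\in[0,\infty)$, a subsequence of $\hat q_n$ converges locally uniformly to an entire function $h\in L_2(\nu)$ such that*

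(i) *for every rational $\delta>0$, $h(u^2)\Phi_\delta(u)$ is bounded on $\mathbb R$ and of type at most $c+3\delta$;*

(ii) *$q-h$ is orthogonal to $\mathcal H_c$ and to all polynomials.*

*Proof.* Choose rationals $c'\in(c+2\delta,c+3\delta)$ and $\lambda<1$ with $(c'-2\delta)\lambda>c$. By (5.3), $n\omega(\lambda R_n)\to\infty$. Lemmas 5.3 and 5.2, with $c'$ and $\rho_n=\lambda R_n$, give a limit $h$ and property (i). The bound on $\|\hat q_n\|_n$ and weak convergence of the empirical measures give $h\in L_2(\nu)$.

For rational $b<c$ choose a rational $\lambda>1$ with $b\lambda<c$. By (5.2) and (5.3), only $o(R_n)$ sample points exceed $(\lambda R_n)^2$. Lemma 4.1 yields $p_n\in\mathcal P_{k_n}$ with $\|p_n-g_b\|_n\to0$. The normal equations of (2.1) then show that

$$
P_n1_D\,(Y-\hat q_n)\,g\to0
$$

for $g=g_b$. They show it directly for $g=x^j$. We may pass to the limit, because by Cauchy-Schwarz the region $x>M$ contributes at most $C\|g1_{\{x>M\}}\|_n$. Continuity in $b$ gives (ii). □

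**Lemma 5.6.** *Let $c>0$. Every entire $h\in L_2(\nu)$ with property (i) lies in $\mathcal H_c$. In particular $g(\sqrt x)\in\mathcal H_c$ for every even $g\in\mathcal E_c$.*

*Proof.* Let $\lambda<1$ and $\lambda(c+4\delta)\le c$. The function $h(\lambda^2u^2)\Phi_\delta(\lambda u)^2$ is even, integrable and of type at most $c$. It therefore equals $\int_0^c\cos(bu)\phi(b)\,db$ with $\phi$ bounded. As a function of $x=u^2$ it lies in $\mathcal H_c$.

Now let $\delta\to0$ and then $\lambda\to1$. The convergence takes place in $L_2(\nu)$, since $|\Phi_\delta|\le1$ and

$$
\int_M^\infty h(\lambda^2u^2)^2\,\omega(u)\,du\le\lambda^{-1}\int_{\lambda M}^\infty h(u^2)^2\,\omega(u)\,du. \qquad\square
$$

**Theorem 5.7.** *Assume Hypothesis 5.1 and (5.3). If $2k_n/R_n\to c\in(0,\infty)$, then $\hat q_n$ converges locally uniformly, in probability, to the orthogonal projection of $q$ onto $\mathcal H_c$.*

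*Proof.* By Proposition 5.5 and Lemma 5.6, every typical sequence has a subsequence with this limit. □

## 6. The Black-Scholes Model

### 6.1. Calls on Dividend Paying Assets

In this subsection $d$ is arbitrary. Let

$$
X_{t,i}=X_{0,i}\exp\big((r-\gamma_i-\tfrac12\sigma_i^2)t\Delta+\sigma_iZ_i(t\Delta)\big),\qquad f_t(x)=e^{-rt\Delta}(|x|-K)^+ .
$$

The $Z_i$ are Brownian motions with nonsingular correlation matrix. The constants $X_{0,i},\sigma_i,\Delta,K$ and the dividend yields $\gamma_i$ are positive.

Again we drop the date $T-1$. Let $\mu$ be the law of $X=X_{T-1}$ and $\Sigma$ the covariance matrix of $\log X$. By put-call parity,

$$
q(x)=e^{-r(T-1)\Delta}\sum\nolimits_ie^{-\gamma_i\Delta}x_i-e^{-rT\Delta}K+\eta(x), \tag{6.1}
$$

where the put value $\eta$ is positive, bounded and tends to zero as $|x|\to\infty$. Hence there is $x_*>K$ with $f>q$ for $|x|\ge x_*$.

Let $\theta(x)>0$ be the probability, given $X=x$, that the option is out of the money at the dates $1,\dots,T-2$. Modify the computed rule so that it stops at $T-1$ on these paths whenever $\hat q_n>f>q$. The new rule is worth at most $v$, so

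$$
v-\underline v_n\ge\int_{|x|\ge x_*}\theta\,(f-q)\,1_{\{\hat q_n>f\}}\,d\mu. \tag{6.2}
$$

Call $m\in\mathbb N_0^d\setminus\{0\}$ *admissible* if $\Sigma^{-1}m\ge0$ coordinatewise. Put $D^\circ=D\cap(0,\infty)^d$. The next lemma turns a one-sided bound into a two-sided one.

**Lemma 6.1.** *Let $h\in L_2(\nu)$ satisfy $h\le f$ for $|x|\ge x_*$, and let $q-h$ be orthogonal to all polynomials. For every admissible $m$ and compact box $B\subset D^\circ$,*

$$
\int_B|h(az^m)|\,da\le Cz^{|m|},\qquad z\ge1 .
$$

*Proof.* Put $\xi=q-h$. For $j\in\mathbb N_0^d$, orthogonality gives

$$
\int|\xi|\,x^j\,d\nu=2\int\xi^-x^j\,d\nu\le C\int|x|\,x^j\,d\mu+Cx_*^{|j|}.
$$

The last term is at most $C\int x^jd\mu$, since the logarithm of this moment grows quadratically in $j$. Let $\mu_j$ be $x^j\mu$ normalized to mass one, which is the law of $(X_ie^{(\Sigma j)_i})_i$. Then

$$
\int_D|h|\,d\mu_j\le C\int(1+|x|)\,d\mu_j ,
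$$

with $C$ independent of $j$.

Choose $j=\lceil\Sigma^{-1}m\log z\rceil$, so that $\Sigma j=m\log z+O(1)$. Then $\mu_j$ is the law of $X'z^m$, where $X'$ is lognormal with bounded parameters. The density of $X'$ is bounded below on $B$, and $Bz^m\subset D$. The claim follows. □

### 6.2. Degrees Which Are Too Small

For the rest of this section $d=1$ and $s=\sigma\sqrt{(T-1)\Delta}$. With $a_0=P\log X$, the density of $\sqrt X$ is

$$
\omega(u)=\frac2{us\sqrt{2\pi}}\exp\Big(-\frac{(2\log u-a_0)^2}{2s^2}\Big).
$$

It satisfies Hypothesis 5.1 and (5.3). Solving (5.1) gives

$$
R_n\sim e^{a_0/2-s^2/4}\exp\big(s\sqrt{(\log n)/2}\big). \tag{6.3}
$$

**Proposition 6.2.** *There is no typical sequence along which $k_n\to\infty$, $k_n=O(R_n)$ and $\underline v_n\to v$.*

*Proof.* Suppose there is one. Pass to a subsequence with $2k_n/R_n\to c$ and $\hat q_n\to h$ as in Proposition 5.5, and put $\xi=q-h$.

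*Step 1: polynomial growth.* By (6.2), $h\le f$ on $[x_*,\infty)$. Lemma 6.1 with $m=1$ gives $\int_z^{2z}|h|\le Cz^2$ for large $z$. So $H(u)=h(u^2)$ is integrable against $(1+|u|)^{-4}$, and $H\Phi_\delta\to H$ as tempered distributions. Property (i) implies $H\in\mathcal E_c$.

If $c=0$, then $h$ is a polynomial, and it is affine by the growth bound. Since $q$ is strictly convex, $\xi$ has at most two zeros. Some polynomial then has the same sign as $\xi$ almost everywhere, contradicting (ii). Assume from now on that $c>0$.

*Step 2: approximation of $q$ at infinity.* We claim that for each $j\ge1$ there is an even $G_j\in\mathcal E_c$ with

$$
\sup_{u\in\mathbb R}\;u^{2j}\,|q(u^2)-G_j(u)|\le(Cj)^{2j}. \tag{6.4}
$$

By (6.1) it suffices to approximate $\eta_0(u)=\eta(u^2)$. The function $\eta(e^y)$ is a Gaussian convolution of a bounded function. It is therefore entire and bounded on horizontal strips.

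For real $u\ne0$, $\eta_0$ is thus analytic and uniformly bounded on the disc of radius $|u|/2$ about $u$. Its $l$-th Taylor coefficient there is at most $C(2/|u|)^l$. With $N=2j$ it follows that, for all real $y$,

$$
\Big|\eta_0(u-y)-\sum_{l<N}\frac{\eta_0^{(l)}(u)}{l!}(-y)^l\Big|\le3C\Big(\frac{4|y|}{|u|}\Big)^N. \tag{6.5}
$$

For $|y|\le|u|/4$ this is a bound on the tail of the series. Otherwise, bound each term on the left separately.

Let $A=4(N+1)/c$, and take the standard kernel

$$
\chi(y)=\frac{\sin(cy/2)}{\pi y}\operatorname{sinc}^{N+1}(y/A).
$$

Its Fourier transform is supported in $[-3c/4,3c/4]$ and equals $1$ on $[-c/4,c/4]$. Hence $\int\chi=1$, and the moments of order $1,\dots,N-1$ vanish. Splitting the integral at $|y|=A$ gives $\int|y|^N|\chi|\le2A^N$. Integrating (6.5) against $\chi$ yields $|u|^N|\eta_0*\chi-\eta_0|\le6C(4A)^N$, which proves (6.4).

*Step 3: the residual vanishes.* The function $u^{4j}(H-G_j)$ is even and lies in $\mathcal E_c$. By Lemma 5.6 and (ii), $\xi$ is orthogonal to $x^{2j}(h(x)-G_j(\sqrt x))$. Therefore

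$$
\|x^j\xi\|^2=\int x^{2j}\xi\,\big(q(x)-G_j(\sqrt x)\big)\,d\nu\le(Cj)^{2j}\,\|x^j\xi\| .
$$

These norms are finite by Step 1, so $\|x^j\xi\|\le(Cj)^{2j}$. Summing the power series, $\int|\xi|\cosh(\varepsilon\sqrt x)\,d\nu<\infty$ for some $\varepsilon>0$.

The function $b\mapsto\int\xi\cos(b\sqrt x)\,d\nu$ is thus analytic in a strip around $\mathbb R$. It vanishes on $[0,c]$, hence everywhere, and so $\xi=0$ in $L_2(\nu)$. By analyticity, $q=h$ on $(0,\infty)$. But $q(x)=O(x^j)$ as $x\to0$ for every $j$. The entire function $h$ must then vanish identically, although $q>0$. □

### 6.3. Degrees Which Are Too Large

**Proposition 6.3.** *If $\limsup k_n/n>0$, then $\underline v_n$ does not converge to $v$ in probability.*

*Proof.* Pass to a subsequence with $k_n\ge2\delta n$, where $0<2\delta<\mu(D)$. Let $(X^i,Y^i)$, $i\le N$, be the sample pairs with $X^i\in D$. Put $k'=\min(k_n,N-1)$, so that $k'\ge2\delta n$ with probability tending to one.

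For fixed $x$ we have $\hat q_n(x)=\sum_i\alpha_iY^i$. The weights depend only on $x$ and the $X^i$, and

$$
\sum\nolimits_i\alpha_i\,p(X^i)=p(x)\qquad\text{for }p\in\mathcal P_{k'}. \tag{6.6}
$$

Choose $z_0$ with $\mu(z_0,\infty)=\delta$, and let $p(z)=\prod_{X^i>z_0}(1-z/X^i)$. This polynomial is bounded by $1$ on the sample, and lies in $\mathcal P_{k'}$ with probability tending to one. So (6.6) gives $\|\alpha\|_2\ge n^{-1/2}|p(x)|$. By the law of large numbers,

$$
n^{-1}\log|p(x)|\to\int_{z_0}^\infty\log|1-x/z|\,d\mu(z).
$$

As $\mu$ has a bounded density and a finite mean, this limit is positive for all large $x$. For such $x$, $\|\alpha\|_2\to\infty$ in probability.

With probability tending to one, the sample lies in $[0,n^{1/4}]$. Since $q$ is Lipschitz, Jackson's theorem [4] gives $p\in\mathcal P_{k'}$ within $Cn^{-3/4}$ of $q$ on this interval. By (6.6), $\sum\alpha_iq(X^i)=q(x)+o(\|\alpha\|_2)$.

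Given $X^i$, the variable $Y^i/X^i$ is a constant times $(\Lambda-K/X^i)^+$, where $\Lambda$ has a fixed lognormal law and $K/X^i\in(0,1)$. Its variance is uniformly bounded below and its fourth moment is uniformly bounded above. Hence, given the $X^i$, the centered sum $\zeta=\sum\alpha_i(Y^i-q(X^i))$ has variance $V\ge\|\alpha\|_2^2/C$ and fourth moment at most $CV^2$.

By Hölder's inequality the conditional mean of $\zeta^+$ is at least $\sqrt V/C$. The Paley-Zygmund inequality then gives $\zeta>\varepsilon\|\alpha\|_2$ with conditional probability at least $\varepsilon$, for a constant $\varepsilon>0$.

Thus $\liminf\mathbb P(\hat q_n(x)>f(x))\ge\varepsilon$ for all large $x$. By (6.2) and Fatou's lemma, the mean of the bounded variable $v-\underline v_n$ stays away from zero. □

### 6.4. The Range of Convergence

**Theorem 6.4.** *Consider the call on one asset, with any $T\ge2$, and let $k_n\to\infty$.*

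(a) *$\underline v_n\to v$ in probability if and only if (1.1) holds.*

(b) *If $k_n/n\to0$, the same equivalence holds for $\hat v_n$.*

(c) *If $k_n=O(R_n)$, there is $\varepsilon>0$ with $\mathbb P\big(\max(\hat v_n,\underline v_n)\le v-\varepsilon\big)\to1$.*

*Proof.* The critical degrees of the earlier dates are $O(R_n)$ by (6.3). So (1.1) and (5.2) imply (4.1) at every date, and Theorem 4.2 gives sufficiency in (a) and (b).

If $k_n=O(R_n)$, Proposition 6.2 says that $\liminf_n\inf_{E_n}(v-\underline v_n)>0$. With Lemma 3.1 this proves (c). Necessity follows from (c), applied along a subsequence, and from Proposition 6.3. □

**Corollary 6.5.** *There are $\varepsilon>0$ and $k_0$ such that, for every fixed degree $k\ge k_0$, $\mathbb P(\hat v_n\le v-\varepsilon)\to1$ as $n\to\infty$.*

*Proof.* Otherwise, by Lemma 3.1, for each $i$ there is a degree $k\ge i$ for which $E_n$ meets $\{\underline v_n>v-1/i\}$ for infinitely many $n$. Choose these $n$ increasing, with $R_n\ge k$. This contradicts Proposition 6.2. □

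## 7. Several Assets

Return to the basket call of Section 6.1, and put

$$
s^*=\max_i\sqrt{\Sigma_{ii}},\qquad s_*=\max\big\{(m^\top\Sigma^{-1}m)^{-1/2}: m\text{ admissible}\big\}.
$$

Admissible vectors exist. The minimizer $\beta$ of $\beta^\top\Sigma\beta$ on the simplex has $\Sigma\beta>0$, and a small perturbation makes $\beta$ positive and $\Sigma\beta$ rational. For independent assets, $s_*=s^*$.

**Theorem 7.1.** *Let $k_n\to\infty$.*

(a) *If $k_ne^{-s^*\sqrt{(\log n)/2}}\to\infty$ and $k_n^d/n\to0$, then $\hat v_n$ and $\underline v_n$ converge to $v$ in probability.*

(b) *If $k_ne^{-s_*\sqrt{(\log n)/2}}\to0$, there is $\varepsilon>0$ with $\mathbb P\big(\max(\hat v_n,\underline v_n)\le v-\varepsilon\big)\to1$.*

*Proof.* For (a), apply (5.2) and (6.3) to each coordinate and use Theorem 4.2.

For (b), let $m$ attain $s_*$, and now write $R_n=e^{s_*\sqrt{(\log n)/2}}$. As before, it suffices to exclude a typical sequence with $\underline v_n\to v$.

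*Step 1: bounds along curves.* Fix a compact box $B\subset D^\circ$. The inequalities of Markov and Nikolskii [4], applied in each variable, give

$$
\sup\nolimits_B(|p|+|\nabla p|)\le Ck^{d+2}\|p\|_{L_2(B)},\qquad p\in\mathcal P_k. \tag{7.1}
$$

Cut $B$ into congruent boxes $Q$ with sides of order $k_n^{-d-3}$. For large $n$, (7.1) gives $\int_Bp^2\le2\sum_Q|Q|\inf_Qp^2$ for all $p\in\mathcal P_{k_n}$. For $z\ge1$ the lognormal density satisfies

$$
\mu(Qz^m)\ge|Q|\,w(z),\qquad w(z)=C^{-1}z^{-C}e^{-(\log z)^2/(2s_*^2)} .
$$

For $\lambda<1$, $nw(\lambda^2R_n^2)$ is a constant times $R_n^{4|\log\lambda|/s_*^2-2C}$. Fix $\lambda$ small, and put $\rho_n=\lambda R_n$. Then $n\mu(Qz^m)\ge R_n\ge(\log n)^2$ for $1\le z\le\rho_n^2$ and large $n$. From (3.2),

$$
\int_B\hat q_n(az^m)^2\,da\le\frac{4\|\hat q_n\|_n^2}{w(z)}\le\frac C{w(z)},\qquad1\le z\le\rho_n^2. \tag{7.2}
$$

*Step 2: a weak limit.* By (7.2) with $z=1$, a subsequence of $\hat q_n$ converges weakly in $L_{2,\mathrm{loc}}(D^\circ)$ to some $h$. By (7.1), $\hat q_n$ and its gradient are at most $n^{o(1)}$ on each compact box. Partitioning into boxes of side $n^{-1/(6d)}$ and using (3.2), we get

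$$
\int\phi\,\hat q_n^{\,i}\,d(\mu_n-\mu)\to0,\qquad i=1,2,\quad\phi\in C_c^\infty(D^\circ).
$$

As in Proposition 5.5, it follows that $h\in L_2(\nu)$ and that $q-h$ is orthogonal to all polynomials. By (6.2), $(\hat q_n-f)^+\to0$ in measure on $\{|x|\ge x_*\}$. Being locally bounded in $L_2$, it tends to zero locally in $L_1$. So $h\le f$ there, and Lemma 6.1 applies.

*Step 3: the limit is polynomial along the curves.* The polynomials $p_n(z)=\int_B\hat q_n(az^m)\,da$ have degree $o(\rho_n)$. Take $W(u)=1+Cw(1+u^2)^{-1/2}$, any $\delta>0$ and $c=3\delta$. By (7.2) the $p_n$ are tame at scale $\rho_n$, if $L_0$ is large enough.

Let $H_B$ be an entire limit given by Lemma 5.2. For $z\ge1$, Lemma 6.1 gives

$$
H_B(z)=\int_Bh(az^m)\,da=O(z^{|m|}).
$$

Letting $\delta\to0$ shows that $H_B(u^2)\in\mathcal E_0$. So $H_B$ is a polynomial of degree at most $|m|$.

Put $\beta=s_*^2\Sigma^{-1}m\ge0$, $S=X^\beta$ and $A=XS^{-m}$. Then $\beta\cdot m=1$ and $A^\beta=1$. The variables $A$ and $S$ are independent, because their logarithms are jointly Gaussian and uncorrelated. Since $\beta\ge0$, $S$ is bounded on bounded sets, and so $\{S>z_0\}\subset D$ for some $z_0>0$.

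As $B$ was arbitrary, $\prod_{l=0}^{|m|}(S\partial_S-l)\,h=0$ in the sense of distributions, in the coordinates $(A,S)$. Hence $h=\sum_{l=0}^{|m|}h_l(A)S^l$ on $\{S>z_0\}$, and independence gives $h_l(A)\in L_2$.

*Step 4: contradiction.* By (6.1) we can write

$$
1_D(q-h)=\eta+\zeta-\sum\nolimits_{l=0}^{|m|}\varphi_l(A)S^l ,
$$

with $\varphi_l(A),\zeta\in L_2$ and $\zeta=0$ on $\{S>z_0\}$. Orthogonality to $X^j=A^jS^{j\cdot m}$ reads

$$
P\big((\eta+\zeta)X^j\big)=\sum\nolimits_lP\big(\varphi_l(A)A^j\big)\,P\big(S^{j\cdot m+l}\big),\qquad j\in\mathbb N_0^d. \tag{7.3}
$$

By Dirichlet's approximation theorem there are $t_i\to\infty$ and $j_i\in\mathbb N_0^d$ with $j_i-t_i\beta\to0$. As $A^\beta=1$, we have $A^{j+j_i}\to A^j$ in $L_2$.

Apply (7.3) to $j+j_i$, and put $N_i=(j+j_i)\cdot m\to\infty$. The left hand side is $o(PS^{N_i})$, since $\eta+\zeta\to0$ uniformly as $S\to\infty$. Moreover $PS^{N+1}/PS^N\to\infty$. Descending induction on $l$ therefore gives $P(\varphi_l(A)A^j)=0$ for all $l$ and $j$.

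Consequently $P((\eta+\zeta)X^{j_i})=0$ for all $i$. But the contribution of $\zeta$ is $O(z_0^{j_i\cdot m})$, while that of $\eta>0$ is at least $(2z_0)^{j_i\cdot m}/C$. This is impossible for large $i$. □

*Remark* 7.2. In [6] the regression uses all paths, not only those in the money. For a call, all proofs above except that of Proposition 6.3 also apply when the indicator is omitted from (2.1), with $\nu$ replaced by $\mu$.

## 8. Outlook

The results are asymptotic and assume exact arithmetic. We have not estimated the gap $\varepsilon$. For moderate volatilities and sample sizes the factor $e^{s\sqrt{(\log n)/2}}$ is small, so we expect the lower threshold to matter mainly for long maturities and for power tails.

For correlated assets the exact threshold between $s_*$ and $s^*$ remains open. Another open question is the limit at the critical degree for power tails. There a positive proportion of the degree is spent on isolated sample points, which suggests a constrained equilibrium problem as in [19].
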